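# SHAPE OPTIMIZATION IN CONTACT PROBLEMS. REGULARITY AND ALMOST CONSTANT CONTACT PRESSURE UNDER SMALL LOADS

Claude

*Autonomous unpublished manuscript*

Abstract. — *We study the contact shapes minimizing the potential energy of a homogeneous elastic body, in two or three dimensions, on a flat rigid frictionless foundation. The loads act away from the foundation, the loads and the removed volume are of a small order t, and contact cannot be avoided. For a fixed slope bound, on compact parts of the zone where the limiting design removes material, every optimal shape is analytic and in full contact, and its pressure is constant up to O(t²). For a periodic body in which this zone is the whole surface, the optimal shape is unique if the slope bound lies between Ct and c/t. In the presence of a tangential surface stress the order 1/t is sharp: beyond it, a notch lowers the energy.*

Résumé. — *Pour un corps homogène soumis à de petites charges, on démontre l'analyticité des formes de contact optimales et la quasi-constance de la pression à l'intérieur de la zone de matière enlevée. Dans un cas périodique, on établit l'unicité tant que la borne sur la pente reste dans un intervalle convenable.*

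## 1. INTRODUCTION

Haslinger and Neittaanmäki [9, 10] minimize the equilibrium potential energy of a unilaterally supported body over contact surfaces of bounded height and slope, the volume being given. They prove that optimal shapes exist and can be approximated by finite elements. Their computations show more: under suitable geometrical constraints the optimized surface carries an evenly distributed pressure. This is the practical reason for using the energy as a cost.

The criterion goes back to Benedict and Taylor [3]. If the elastic domain is fixed and only the gap is designed, the problem is convex, and constant pressure follows from the multiplier rule [13]. If the domain itself moves, Klarbring and Haslinger [14] derived an almost constant pressure from the optimality condition, provided that the displacement gradient at the optimum is small; see [11] for recent work on the shape derivative. But the optimal shape is only known to be Lipschitz. It could have notches with unbounded stresses, or saturate the slope bound everywhere. To our knowledge no regularity or uniqueness theorem has been available to exclude this.

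We prove such theorems for homogeneous, possibly anisotropic bodies loaded away from the foundation. Section 3 gives a local criterion. An optimal shape is analytic wherever it stays away from the height bounds and the state is close, in the mean, to a small homogeneous compression. Section 4 verifies the criterion when the loads and the removed volume are of a small order $t$ and contact is unavoidable. On compact parts of the zone where the limiting design removes material, every optimal shape then has a pressure of order $t$ and oscillation $O(t^2)$ (Theorem 4.1). Nothing is assumed about the optimal shape itself.

Section 5 treats periodic bodies for which this zone is the whole surface. One analytic shape is the unique optimum for all slope bounds between $Ct$ and $c/t$. If the surface carries a tangential stress, this shape is not even a local minimum for bounds above $C/t$ (Theorem 5.1). Thus the slope constraint, though inactive, cannot be dropped. Examples are given in Section 6.

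The optimality condition is of Bernoulli type. The scalar theory of Alt and Caffarelli [1] uses the maximum principle, which fails in elasticity. De Philippis, Hirsch and Nahon [4] proved Lipschitz continuity of the state for elastic Bernoulli problems in which the whole displacement vanishes on the free boundary. Here the body may slide and lift off, and the slope bound obstructs most variations. We borrow the blow-up scheme of partial regularity theory [6], the hodograph transformation [12], and the idea of comparing a smooth small solution with all competitors [16]. Lipschitz envelopes of profiles are used for strained films in [7]. The notch is a form of the Asaro–Tiller–Grinfeld instability [2, 8].

## 2. SETTING OF THE PROBLEM

Let $d=n+1\in\{2,3\}$. Points are written $X=(x,z)\in\mathbb R^n\times\mathbb R$, and $e$ is the vertical unit vector. The base $\omega$ is an open interval, an open rectangle, or the torus $\mathbb T^n=\mathbb R^n/\mathbb Z^n$. Given $0<H<H'<\gamma$, $L>0$ and $0<m<H|\omega|$, put

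$$\Omega(\alpha)=\{(x,z)\mid x\in\omega,\ \alpha(x)<z<\gamma\},\qquad \hat\Omega=\Omega(0),$$

$$\mathcal U_{ad}=\Big\{\alpha\in C^{0,1}(\bar\omega)\ \Big|\ 0\le\alpha\le H,\ |\nabla\alpha|\le L,\ \int_\omega\alpha=m\Big\}.$$

The bounds $H$ and $L$ are called $C_0$ and $C_1$ in [10]. The energy density is $W(A)=\frac12\mathbb CA:A$, where $\mathbb C$ is constant, has the usual symmetries and is positive definite on symmetric matrices. The strain is $\varepsilon(u)$, and $u^\alpha(x)=u(x,\alpha(x))$ is the trace on the graph.

Let $V(\alpha)$ consist of the $u\in H^1(\Omega(\alpha))^d$ with $u_i=0$ on $\Gamma_i\cap\partial\Omega(\alpha)$, $i=1,\dots,d$. Each $\Gamma_i$ is a finite union of segments, or rectangles, in the top and lateral faces of $\hat\Omega$, so that Lipschitz fields are dense in $V=V(0)$. We assume that $\bigcap_i\Gamma_i$ has positive measure above the level $H'$. The load $\ell$ is a bounded linear functional on $H^1(\omega\times(H',\gamma))^d$. Set

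$$K(\alpha)=\{u\in V(\alpha)\mid g:=\alpha+u_d^\alpha\ge0\},\qquad J(\alpha,u)=\int_{\Omega(\alpha)}W(\nabla u)-\ell(u).$$

The function $g$ is the *gap* after deformation. The design problem is

$$\text{minimize }\ E(\alpha)=\min_{u\in K(\alpha)}J(\alpha,u)\ \text{ over }\ \alpha\in\mathcal U_{ad}. \tag{P}$$

An optimal shape and its state form an *optimal pair*, which minimizes $J$ in both variables. Where the pair is smooth, the *contact pressure* $p$ is defined by $(\mathbb C\nabla u)(\nabla\alpha,-1)=pe$ on the graph. The stress $T_2$ of [10] is $p/\sqrt{1+|\nabla\alpha|^2}$.

We use three standard facts.

**(a)** On uniformly bi-Lipschitz images of a cylinder, the Poincaré, trace and Korn inequalities hold with uniform constants. For Korn's inequality see [5]; these are John domains with uniform constants.

**(b)** Let $L$-Lipschitz functions $\alpha_k$ converge uniformly to $\alpha$, and let $w_k$ be bounded in $H^1$ above their graphs. After extension by vertical reflection, a subsequence converges weakly in $H^1$ to some $w$, and $w_k^{\alpha_k}\to w^\alpha$ in $L^2$. This follows from compactness of the trace and $\|w^\alpha-w^\beta\|_{L^2}\le\|\alpha-\beta\|_\infty^{1/2}\|\partial_zw\|_{L^2}$.

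**(c)** The traction problem on a half-space is elliptic and satisfies the complementing condition for all coefficients close to $\mathbb C$. Schauder estimates therefore hold up to the boundary. Smooth solutions of analytic nonlinear problems with such a linearization are analytic up to the boundary [15, Ch. 6].

By (a), (b) and lower semicontinuity, optimal pairs exist, as in [9].

## 3. A LOCAL CRITERION OF REGULARITY

In this section constants depend only on $\mathbb C$ and $L$, unless stated otherwise. For a matrix $A$ with $|A|<1/2$, thought of as $(\partial_ju_i)$, define

$$c=1+A_{dd},\qquad N(A)=-(e+A^Te)/c,\qquad (\mathbb CA)N(A)=(b(A),p(A))\in\mathbb R^n\times\mathbb R .$$

The set $\mathcal M=\{b=0\}$ describes the homogeneous states in frictionless contact. The derivative of $(b,p)$ at $0$ is the surjective map $G\mapsto-(\mathbb CG)e$. Hence $p$ is Lipschitz, $p(0)=0$, and

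$$\operatorname{dist}(A,\mathcal M)\le C|b(A)|\quad\text{for small }A. \tag{3.1}$$

Let $(\alpha,u)$ be an optimal pair and $M=L+1$. For a ball $B_r(x_0)\subset\omega$ with $Mr\le H'-H$, let $\langle\alpha\rangle_{x_0,r}$ be the mean of $\alpha$ on it, and put

$$D_r(x_0)=\{(x,z)\mid |x-x_0|<r,\ \alpha(x)<z<\alpha(x_0)+Mr\},$$

$$\mathcal E(x_0,r,A)=r^{-d}\Big(\int_{D_r(x_0)}|\nabla u-A|^2+p(A)\int_{B_r(x_0)}g\Big).$$

No load acts on $D_r(x_0)$. For $0<\kappa\le1$ we call $(x_0,r,A,\delta)$ *$\kappa$-flat* if $A\in\mathcal M$ and

$$\begin{gathered}\mathcal E(x_0,r,A)\le\delta^2,\qquad 0<\delta\le\kappa p(A),\qquad |A|^2\le\kappa p(A),\\ r|A|\le\kappa\operatorname{dist}(\langle\alpha\rangle_{x_0,r},\{0,H\}).\end{gathered} \tag{3.2}$$

In this case let $U$ be the affine field with gradient $A$ and the same mean as $u$ on $D_r(x_0)$. Define the affine function $a$ by $z+U_d=c\,(z-a(x))$, so that $(\nabla a,-1)=N(A)$. With $w=u-U$ and $\phi=\alpha-a$ we have

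$$g=c\phi+w_d^\alpha . \tag{3.3}$$

By (a), (3.2) and $\delta\le C|A|$, it follows that

$$\int_{B_r(x_0)}|\phi|\le C\delta r^d,\qquad \int_{B_r(x_0)}|\alpha-\langle\alpha\rangle_{x_0,r}|\le C|A|r^d. \tag{3.4}$$

The first auxiliary result is an inequality of Gagliardo–Nirenberg type.

LEMMA 3.1: *On a fixed ball or circle let $\phi=g+f$ and $\|\phi\|_{W^{1,\infty}}\le\Lambda$. Then*

$$\|\phi\|_{H^{1/2}}^2\le C\big(\Lambda\|g\|_{L^1}+\|f\|_{H^{1/2}}^2\big).$$

*Proof:* We have $\phi^2\le2f^2+2\Lambda|g|$ and

$$|\phi(x)-\phi(x')|\le|f(x)-f(x')|+\min(\Lambda|x-x'|,|g(x)|)+\min(\Lambda|x-x'|,|g(x')|).$$

Insert this in the Gagliardo seminorm and use $\int_{\mathbb R^n}\min(\Lambda|h|,s)^2|h|^{-n-1}dh=C\Lambda s$. ■

LEMMA 3.2: *There are $\kappa_0>0$, $\theta\in(0,1/4)$ and $C_*$ such that, if $(x_0,r,A,\delta)$ is $\kappa_0$-flat for an optimal pair, then some $A'\in\mathcal M$ satisfies*

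$$|A'-A|\le C_*\delta,\qquad \mathcal E(x_0,\theta r,A')\le\theta\delta^2 .$$

*Proof:* The constants $\theta$ and $C_*$ will be fixed at the end. If no $\kappa_0$ works, there is a sequence of counterexamples with $\kappa\to0$. We omit its index and pass to subsequences freely.

*Step 1. Compactness.* Dilate $X$ and $u$ by the same factor, and shift $z$ and $u_d$ by opposite constants. In this way we arrange $x_0=0$, $r=1$, $\alpha(0)=0$, the height bounds being transformed accordingly. Write

$$D=D_1(0),\qquad Z_\rho=B_\rho\times(-\infty,M\rho),\qquad Q_\rho=B_\rho\times(0,M\rho),\qquad p=p(A).$$

Since $|A|^2\le\kappa p\le C\kappa|A|$, the quantities $A,p,\delta$ tend to $0$. The functions $\phi$ are uniformly Lipschitz, so (3.4) gives $\|\phi\|_\infty\le C\delta^{1/d}$. Thus $a,\alpha\to0$ uniformly on $B_1$. By (b), the extended fields $w/\delta$ converge weakly in $H^1$ to some $\xi$ with $\|\nabla\xi\|_{L^2(Q_1)}\le1$. As $\int_{B_1} g\le\kappa\delta$, (3.3) yields

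$$\phi/\delta\to-\xi_d(\cdot,0)\quad\text{in }L^1(B_1). \tag{3.5}$$

Let $\mu$ be a weak limit of the measures $\delta^{-2}|\nabla w|^21_D\,dX$. Fix $\rho\in(1/2,2/3)$ with $\mu(\partial Z_\rho)=0$.

*Step 2. A comparison inequality.* Let $(\tilde\alpha,\tilde u)$ be admissible pairs equal to $(\alpha,u)$ outside $Z_{3/4}$. Put $\tilde w=\tilde u-U$, $\tilde\phi=\tilde\alpha-a$ and $\tilde D=\Omega(\tilde\alpha)\cap Z_1$, and let $\tilde g$ be the gap. Suppose that $\|\tilde w\|_{H^1(\tilde D)}=O(\delta)$ and $p\int_{B_1}\tilde g=O(\delta^2)$. We claim that

$$\int_DW(\nabla w)+p\int_{B_1}g\le\int_{\tilde D}W(\nabla\tilde w)+p\int_{B_1}\tilde g+o(\delta^2). \tag{3.6}$$

Let $\sigma=\mathbb CA$. Then $\sigma(\nabla\alpha,-1)=pe+\sigma(\nabla\phi,0)$. By the divergence theorem and (3.3),

$$\int_DW(\nabla u)=\int_DW(\nabla w)+p\int_{B_1}g+\int_{B_1}\sigma(\nabla\phi,0)\cdot w^\alpha+\dots$$

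The omitted terms are $W(A)|D|$, $-pc\int\phi$, and integrals over the top and side of $D$. They are the same for both pairs, because the volumes agree.

In comparing the third terms we may multiply $\phi,w^\alpha$ and their counterparts by a fixed cutoff in $B_1$ equal to $1$ on $B_{3/4}$. By Plancherel's theorem, Lemma 3.1 and (3.3), the resulting integral is bounded by

$$C|A|\,\|\phi\|_{H^{1/2}}\|w^\alpha\|_{H^{1/2}}\le C|A|\,p^{-1/2}\delta^2\le C\kappa^{1/2}\delta^2 .$$

The same reasoning applies to the other pair. Optimality now gives (3.6).

*Step 3. An admissible competitor.* Fix $0<\tau<1/50$. Let $\chi(x)$ be a cutoff equal to $1$ on $B_{\rho+2\tau}$ and supported in $B_{\rho+3\tau}$, and put $\zeta_1=\chi^{2d}$. Let $\zeta_2(z)$ be a cutoff equal to $1$ for $z\le M\rho$ and to $0$ for $z\ge M(\rho+3\tau)$. Both have gradients at most $C/\tau$. Fix $\eta\in C^\infty(\mathbb R^d)^d$ with

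$$\int\zeta_1(x)\,(\eta_d-\xi_d)(x,0)\,dx=0. \tag{3.7}$$

Below, $O(\cdot)$ may depend on $\eta$ and $\tau$. For $|s|\le1$ put

$$\psi=-(\eta_d(\cdot,0)+s)/c,\qquad \alpha^\flat=(1-\zeta_1)\alpha+\zeta_1(a+\delta\psi).$$

Since $|a+\delta\psi-\langle\alpha\rangle_{0,1}|=O(|A|)$, the last condition in (3.2) shows that $\alpha^\flat$ eventually respects the height bounds. Eventually $|\nabla(a+\delta\psi)|\le L/2$ as well. By Young's inequality,

$$|\nabla\alpha^\flat|\le L-\tfrac L2\chi^{2d}+O(\delta^{1/d})\chi^{2d-1}\le L+O(\delta^2).$$

We remove the excess slope by setting

$$\tilde\alpha(x)=\sup_{x'\in B_1}\big(\alpha^\flat(x')-L|x-x'|\big).$$

This function is $L$-Lipschitz, respects the height bounds, and satisfies $0\le\tilde\alpha-\alpha^\flat\le O(\delta^2)$. The oscillation of $\alpha^\flat$ tends to $0$, so eventually only $|x-x'|<\tau$ matters in the supremum. Therefore $\tilde\alpha=a+\delta\psi$ on $B_{\rho+\tau}$, and $\tilde\alpha=\alpha$ outside $B_{\rho+4\tau}$.

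By (3.5) and (3.7), $\delta^{-1}\int(\tilde\alpha-\alpha)\to-s\int\zeta_1$, uniformly in $s$. By continuity we may choose $s\to0$ so that $\int\tilde\alpha=\int\alpha$. Then $\tilde\alpha$ is admissible.

The map $T(x,z)=(x,z+\zeta_2(z)(\tilde\alpha-\alpha)(x))$ sends $D$ onto $\tilde D$. It is eventually bi-Lipschitz with constants depending only on $L$. With $\zeta=\zeta_1\zeta_2$ define

$$\hat\eta(x,z)=\eta(x,z-\tilde\alpha(x))+se,\qquad \tilde w=(1-\zeta)\,w\circ T^{-1}+\delta\zeta\hat\eta,\qquad \tilde u=U+\tilde w .$$

The new gap is

$$\tilde g=(1-\zeta_1)g+c(\tilde\alpha-\alpha^\flat)\ge0 .$$

The pair $(\tilde\alpha,\tilde u)$ equals $(\alpha,u)$ outside $Z_{\rho+4\tau}$ and meets the conditions of Step 2.

*Step 4. Passage to the limit.* We have $p\int(\tilde\alpha-\alpha^\flat)=o(\delta^2)$, since $p\to0$. In $Z_\rho$ we have $\tilde w=\delta\hat\eta$ and $\nabla\hat\eta\to\nabla\eta$ uniformly. Moreover

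$$\|w\circ T^{-1}-w\|_{L^2(\tilde D)}\le C\|\tilde\alpha-\alpha\|_\infty\|\partial_zw\|_{L^2}=o(\delta).$$

Hence (3.6) implies

$$\begin{aligned}\limsup\ \delta^{-2}\Big(\int_{D\cap Z_\rho}W(\nabla w)+p\int_{B_\rho}g\Big)\le{}&\int_{Q_\rho}W(\nabla\eta)+C\mu\big(\overline{Z_{\rho+4\tau}}\setminus Z_{\rho-\tau}\big)\\&+C\int_{Q_{\rho+4\tau}\setminus Q_\rho}\big(|\nabla\eta|^2+\tau^{-2}|\eta-\xi|^2\big),\end{aligned}$$

with $C$ independent of $\eta,\tau$. By density this holds for all $\eta\in H^1(Q_1)^d$ satisfying (3.7). Take $\eta=\xi$ outside $Q_\rho$, with $\int(\eta_d-\xi_d)(x,0)\,dx=0$, and let $\tau\to0$. The last two terms disappear.

By lower semicontinuity, $\xi$ minimizes $\int_{Q_\rho}W(\nabla\eta)$ among these $\eta$. The choice $\eta=\xi$ shows that $p\int_{B_\rho}g=o(\delta^2)$ and that the strains converge strongly. By (a),

$$\|\nabla w/\delta-\nabla\xi\|_{L^2(D\cap Z_\rho)}\to0 .$$

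The field $\xi$ solves $\operatorname{div}\mathbb C\nabla\xi=0$ in $Q_\rho$, with $-(\mathbb C\nabla\xi)e=qe$ on $z=0$ for a constant $q$. Testing with a fixed function gives $|q|\le C$. By (c), $\|\nabla\xi\|_{C^1(Q_{1/4})}\le C_1$, where $C_1$ depends only on $\mathbb C,L$.

Let $G=\nabla\xi(0)$. Then $b'(0)G=0$, so $b(A+\delta G)=o(\delta)$. By (3.1) there is $A'=A+\delta G+o(\delta)$ in $\mathcal M$. Since $p(A')/p\to1$,

$$\lim\delta^{-2}\mathcal E(0,\theta,A')=\theta^{-d}\int_{Q_\theta}|\nabla\xi-G|^2\le C_2\theta^2 .$$

Choosing $C_*=C_1+1$ and $\theta<\min(1/4,1/C_2)$ gives a contradiction. ■

THEOREM 3.1: *There is $\kappa_*=\kappa_*(\mathbb C,L)>0$ with the following property. Let $(x_0,r,A,\delta)$ be $\kappa_*$-flat for an optimal pair $(\alpha,u)$. Then over $B_{r/8}(x_0)$ the shape $\alpha$ is real analytic, $u$ is analytic up to the graph,*

$$g=0,\qquad p>0,\qquad 0<\alpha<H,\qquad|\nabla\alpha|<L,$$

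*and on the graph*

$$W(\nabla u)+p\,(1+\partial_zu_d)=\lambda . \tag{3.8}$$

*The constant $\lambda$ is the same for all such balls. Moreover $|\nabla^ju|\le C_j|A|r^{1-j}$ in $D_{r/8}(x_0)$ for every $j\ge1$.*

*Proof:* Let $x_1\in B_{r/2}(x_0)$, so that $D_{r/2}(x_1)\subset D_r(x_0)$. Put $r_j=\theta^jr/2$, $\delta_j=2^{d/2}\theta^{j/2}\delta$ and $A_0=A$. For small $\kappa_*$, Lemma 3.2 produces inductively $\kappa_0$-flat quadruples $(x_1,r_j,A_j,\delta_j)$. Indeed, summing the previous increments and using (3.4), we get

$$|A_j-A|\le C\delta,\qquad|\langle\alpha\rangle_{x_1,r_j}-\langle\alpha\rangle_{x_0,r}|\le Cr|A| .$$

So $p(A_j)\ge p(A)/2$, $|A_j|\le2|A|$, and the distance of the mean from $\{0,H\}$ is at worst halved. This preserves (3.2) with $\kappa_0$.

It follows that $0<\alpha(x_1)<H$. The means of $g$ on $B_{r_j}(x_1)$ tend to $0$, so $g=0$ a.e. in $B_{r/2}(x_0)$. The $A_j$ converge to some $A(x_1)\in\mathcal M$ with $p(A(x_1))>0$, and

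$$\int_{D_\rho(x_1)}|\nabla u-A(x_1)|^2\le C\delta^2\rho^{d+1}/r,\qquad0<\rho\le r/2 .$$

At a point of $D_{r/4}(x_0)$ lying at height $s$ above $(x_1,\alpha(x_1))$, interior estimates give

$$|\nabla u-A(x_1)|+s|\nabla^2u|\le C\delta(s/r)^{1/2}.$$

Thus $|\nabla u-A|+r^{1/2}[\nabla u]_{C^{0,1/2}}\le C\delta$ on the closure of $D_{r/4}(x_0)$. Differentiating $g=0$ gives $(\nabla\alpha,-1)=N(\nabla u)$. Hence $\alpha\in C^{1,1/2}$ and $|\nabla\alpha|\le C|A|<L$.

Now use the coordinates $(x,y)$, $y=z+u_d$, and let $\hat u(x,y)=u(x,z)$. The graph becomes $y=0$, and $\alpha=-\hat u_d(\cdot,0)$. The energy becomes $\int f(\nabla\hat u)$, where

$$f(B)=(1-B_{dd})\,W\big(B(I-e\otimes B^Te)^{-1}\big)=W(B)+O(|B|^3)$$

is analytic near $0$. Let $\varphi$ be smooth with compact support in $B_{r/4}(x_0)\times[0,r/8)$. For small $s$, the field $\hat u+s\varphi$ corresponds to a pair with shape $\alpha-s\varphi_d(\cdot,0)$ and unchanged gap. This shape respects the height and slope bounds, which are now known to be inactive. Only the volume constraint remains, so

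$$\int Df(\nabla\hat u):\nabla\varphi=\lambda\int\varphi_d(x,0)\,dx . \tag{3.9}$$

Variations made in two balls at once show that $\lambda$ does not depend on the ball.

Since $D^2f(\nabla\hat u)$ is close to $\mathbb C$, tangential difference quotients and (c) give smoothness, the stated bounds and analyticity. Finally, with $N=N(\nabla u)$, the chain rule gives for $h\in\mathbb R^d$

$$-Df(\nabla\hat u):(h\otimes e)=h_dW(\nabla u)+(h+h_d\,\partial_zu)\cdot(\mathbb C\nabla u)N .$$

The boundary condition in (3.9) is $-Df(\nabla\hat u)e=\lambda e$. Taking $h=e$ we obtain (3.8). ■

## 4. THE CONTACT PRESSURE UNDER SMALL LOADS

Let $(\mathrm P_t)$ be problem (P) with $\ell,m$ replaced by $t\ell,tm$. The removed thickness is then comparable with the displacement. In this section all other data, including $L$, are fixed, and constants may depend on them.

Put $J_0(v)=\int_{\hat\Omega}W(\nabla v)-\ell(v)$ and $s^\pm=\max(\pm s,0)$. Let $v^0$ minimize $J_0$ on $V$; it is the displacement without the foundation. We assume that contact cannot be avoided:

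$$\int_\omega v_d^0(x,0)^-\,dx>m . \tag{4.1}$$

Let $v$ be the unique solution of the convex problem

$$\text{minimize }J_0\text{ over }v\in V\ \text{ subject to }\ \int_\omega v_d(x,0)^-\,dx\le m . \tag{$\mathrm P_0$}$$

The *limiting design* is $\alpha_0=v_d(\cdot,0)^-$, and we put $\omega_0=\{x\in\omega\mid\alpha_0(x)>0\}$.

LEMMA 4.1: *Under (4.1), $\int\alpha_0=m$, the set $\omega_0$ is open and nonempty, and $v$ is smooth up to $\omega_0\times\{0\}$. There $-(\mathbb C\nabla v)e=\lambda_0e$ with a constant $\lambda_0>0$.*

*Proof:* As $m>0$, the multiplier rule shows that $v$ minimizes $J_0+\lambda_0\int_\omega v_d^-$ for some $\lambda_0\ge0$. By (4.1), $\lambda_0>0$, and the constraint is an equality.

Let $\chi$ be a cutoff near a point of $\omega\times\{0\}$. For small horizontal $h$ put $\Delta_hv=v(\cdot+h)-v$ and $\varphi=\chi^2\Delta_hv$. For $0<s<1/2$, the field $v+s(\varphi-\varphi(\cdot-h))$ is a pointwise convex combination of $v$ and $v(\cdot\pm h)$. Convexity and a change of variable show that it does not increase $\int_\omega v_d^-$. Letting $s\to0$, we get

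$$\int\mathbb C\nabla\Delta_hv:\nabla(\chi^2\Delta_hv)\le0 .$$

Korn's inequality and the equilibrium equations now give $v\in H^2$ near the point. Since $d\le3$, $v$ is continuous there. So $\omega_0$ is open, the boundary term is linear over it, and (c) applies. ■

LEMMA 4.2: *Assume (4.1), and let $(\alpha_t,u_t)$ be any optimal pairs of $(\mathrm P_t)$, with gaps $g_t$. As $t\to0$,*

$$\|u_t/t-v\|_{H^1(\Omega(\alpha_t))}\to0,\qquad\alpha_t/t\to\alpha_0,\quad g_t/t\to v_d(\cdot,0)^+\ \text{ in }L^1(\omega).$$

*Proof:* Let $\eta\in V$ be Lipschitz with $\int_\omega\eta_d^-<m$. Choose $s>0$ so that $\alpha=t(\eta_d(\cdot,0)^-+s)$ has integral $tm$. For small $t$ this shape is admissible, and the gap of $t\eta$ is at least $t(s-O(t))>0$. Such fields $\eta$ approximate $v$, so

$$\limsup t^{-2}J(\alpha_t,u_t)\le J_0(v).$$

The $\alpha_t$ are nonnegative, $L$-Lipschitz and of integral $tm$, so they tend to $0$ uniformly. By (a), $v_t=u_t/t$ is bounded in $H^1$. Let $\bar v\in V$ be a limit as in (b). From

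$$\alpha_t/t\ge\big((v_t)_d^{\alpha_t}\big)^- \tag{4.2}$$

we see that $\bar v$ is admissible in $(\mathrm P_0)$. Lower semicontinuity gives $\bar v=v$ and convergence of the elastic energies. So the strains converge strongly, and (a) gives the first assertion. The right side of (4.2) tends to $\alpha_0$ in $L^1$, and the integral of the left side is $m=\int\alpha_0$. This proves the other two. ■

The main result on the pressure is the following.

THEOREM 4.1: *Assume (4.1), and let $\omega'\subset\omega_0$ be compact. For all small $t$, every optimal pair $(\alpha_t,u_t)$ of $(\mathrm P_t)$ has these properties near $\omega'$: the shape is real analytic, the gap vanishes, and the height and slope bounds are inactive. Moreover $\|\alpha_t\|_{C^j(\omega')}\le C_jt$ for all $j$, and uniformly on $\omega'$*

$$p_t(x)=\lambda_t-t^2\big(W(\nabla v)+\lambda_0\,\partial_zv_d\big)(x,0)+o(t^2), \tag{4.3}$$

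*where $\lambda_t$ is a constant and $\lambda_t/t\to\lambda_0>0$.*

*Proof:* Let $x_0\in\omega'$ and $G=\nabla v(x_0,0)$. By Lemma 4.1 and (3.1) there is $A_t=tG+O(t^2)$ in $\mathcal M$, and $p(A_t)=t\lambda_0+O(t^2)$. By Lemma 4.2, for small $r$,

$$\lim_{t\to0}t^{-2}\mathcal E(x_0,r,A_t)=r^{-d}\int_{B_r(x_0)\times(0,Mr)}|\nabla v-G|^2<\Lambda^2r^2,$$

with $\Lambda$ independent of $r$. Fix $r$ so small that $\Lambda r<\kappa_*\lambda_0$ and $r|G|<\kappa_*\langle\alpha_0\rangle_{x_0,r}$. Then $(x_0,r,A_t,\Lambda rt)$ is $\kappa_*$-flat for all small $t$.

Cover $\omega'$ by finitely many of the balls $B_{r/8}(x_0)$ and apply Theorem 3.1. This gives the qualitative statements and $|\nabla^ju_t|\le C_jt$ near the graph. The bounds for $\alpha_t$ follow from $(\nabla\alpha_t,-1)=N(\nabla u_t)$ and $\int\alpha_t=tm$. Together with Lemma 4.2, these bounds imply that $\nabla u_t(x,\alpha_t(x))/t\to\nabla v(x,0)$ uniformly on $\omega'$. Thus $p_t/t\to\lambda_0$, and (4.3) follows from (3.8). ■

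## 5. UNIQUENESS AND THE ROLE OF THE SLOPE BOUND

Throughout this section we assume (4.1) and

$$\omega_0=\omega=\mathbb T^n . \tag{5.1}$$

Now $L$ varies, and constants are independent of both $L$ and $t$.

Let $(\alpha^*,u^*)$ be an optimal pair of $(\mathrm P_t)$ for the slope bound $1$. Denote its pressure by $p^*$ and its energy by $J^*$. For small $t$, Theorem 4.1 applies on all of $\omega$, and $p^*\ge\lambda_0t/2$. Put $H''=(H+H')/2$ and $S=\omega\times[0,H'']$. By Theorem 3.1 and interior estimates, $u^*$ can be extended below its graph so that $\|u^*\|_{C^4(S)}\le Ct$. The function $y^*=z+u_d^*$ vanishes on the graph of $\alpha^*$.

We shall compare this pair with arbitrarily steep ones. Korn's constant degenerates on steep domains, and the next plane estimate serves in its place.

LEMMA 5.1: *Let $I$ be a circle of length $1$ or $\sqrt2$, and $L\ge1$. Let $\alpha,\alpha^*:I\to[0,H]$ have Lipschitz constants at most $L$ and $1$. On $I\times[0,H'']$ let a function $y^*$ and a symmetric divergence-free $2\times2$ field $\Sigma$ satisfy*

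$$\|y^*-z\|_{C^2}\le\tfrac1{20},\qquad\|\Sigma\|_{C^1}\le1,$$

*with $y^*=0$ and $\Sigma\,((\alpha^*)',-1)=0$ on the graph of $\alpha^*$. Let $\Omega=\{\alpha<z<H''\}$, $w\in H^1(\Omega)^2$ and $g=(y^*+w_2)^\alpha\ge0$. Put*

$$\mathsf e^2=\int_\Omega|\varepsilon(w)|^2+\int_{I\times(H,H'')}|w|^2,\qquad\mathcal N=\mathsf e^2+\int_Ig .$$

*Then $\mathcal B(\alpha)=\int_I\Sigma(x,\alpha)(\alpha',-1)\cdot w^\alpha\,dx$ satisfies $|\mathcal B(\alpha)|\le C\,\mathsf e\sqrt{L\mathcal N}$, where $C=C(H,H'')$.*

*Proof:* Let $\bar\alpha$ be the least $1$-Lipschitz majorant of $\alpha$, and $\Omega_1=\{\bar\alpha<z<H''\}$. By (a), $\|w\|_{H^1(\Omega_1)}\le C\mathsf e$. We first show that

$$|\Omega\setminus\Omega_1|\le CL\mathcal N . \tag{5.2}$$

Regard all functions as periodic on $\mathbb R$. Since $\partial_zw_2$ is a component of the strain, the function

$$k=g+\int_\alpha^{H''}|\partial_zw_2|^2dz+\int_{\bar\alpha}^{H''}|\partial_xw_2|^2dz$$

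satisfies $\int_Ik\le C\mathcal N$. Suppose $\bar\alpha(x)>\alpha(x)$. Choose $x'$ with $\bar\alpha(x)=\alpha(x')-|x-x'|$, and put

$$\rho=\rho(x)=\alpha(x')-\alpha(x)=|x-x'|+\bar\alpha(x)-\alpha(x)\le H .$$

Let $\vartheta=\min(1/20,(H''-H)/(2H))$. Take $|h|<\vartheta\rho/L$ and a level $z$ with $\vartheta\rho<z-\alpha(x')<2\vartheta\rho$. Start from the graph of $\alpha$ at $x+h$, go up to this level, move horizontally to $x'+h$, and descend to the graph. The path has length at most $3\rho$. Its horizontal part lies in $\Omega_1$, because $\bar\alpha\le\alpha(x')+|h|$ below it.

The function $y^*-z+w_2$ equals $g-\alpha$ on the graph. Between the two ends of the path it therefore decreases by at least $\frac9{10}\rho-g(x'+h)$. Its derivative along the path is bounded by $\frac1{10}+5|\partial_sw_2|^2$. Hence, for almost all $h,z$,

$$\frac\rho2\le5k(x+h)+5k(x'+h)+5\Big|\int_{x+h}^{x'+h}|\partial_xw_2(\cdot,z)|^2\Big| .$$

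Averaging in $h$ and $z$ gives

$$\rho^2\le CL\int_{x-2\rho}^{x+2\rho}k .$$

Apply Vitali's lemma to these intervals, with $x$ in one period. We get disjoint ones, with centres $x_i$ and $\rho_i=\rho(x_i)$, such that every $x$ as above has $|x-x_i|<6\rho_i$ and $\rho(x)\le2\rho_i$ for some $i$. Thus $\int_I(\bar\alpha-\alpha)\le24\sum\rho_i^2\le CL\int_Ik$, which is (5.2).

By the divergence theorem and (5.2),

$$|\mathcal B(\alpha)-\mathcal B(\bar\alpha)|=\Big|\int_{\Omega\setminus\Omega_1}\Sigma:\varepsilon(w)\Big|\le C\mathsf e\sqrt{L\mathcal N}.$$

Put $\phi=\bar\alpha-\alpha^*$. Then $\Sigma(x,\bar\alpha)(\bar\alpha',-1)=\phi'\,\Sigma(x,\alpha^*)e_1+O(|\phi|)$, so the trace inequality on $\Omega_1$ gives

$$|\mathcal B(\bar\alpha)|\le C\mathsf e\,\|\phi\|_{H^{1/2}} .$$

Finally, $\bar g=(y^*+w_2)^{\bar\alpha}$ equals $c\phi+w_2^{\bar\alpha}$, where $c=\int_0^1\partial_zy^*(x,\alpha^*+s\phi)\,ds\ge1/2$ is uniformly Lipschitz. Also

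$$\|\bar g\|_{L^1}\le\int_Ig+\int_{\Omega\setminus\Omega_1}(2+|\partial_zw_2|)\le CL\mathcal N .$$

Lemma 3.1 gives $\|\phi\|_{H^{1/2}}^2\le CL\mathcal N$, and the assertion follows. ■

LEMMA 5.2: *Let $t$ be small, $L\ge1$, and let $(\alpha,u)$ be any admissible pair of $(\mathrm P_t)$. On $\Omega=\Omega(\alpha)$ put $w=u-u^*$, $\mathsf e=\|\varepsilon(w)\|_{L^2(\Omega)}$ and $\mathcal N=\mathsf e^2+\int_\omega g$. Then*

$$\Big|J(\alpha,u)-J^*-\int_\Omega W(\nabla w)-\int_\omega p^*g\Big|\le\frac12\int_\Omega W(\nabla w)+CLt^2\mathcal N, \tag{5.3}$$

$$\|\alpha-\alpha^*\|_{L^1}\le C\Big(\mathsf e+\int_\omega g\Big). \tag{5.4}$$

*Proof:* Korn's inequality on the fixed domain $\omega\times(H,\gamma)$ bounds the $H^1$ norm of $w$ there by $C\mathsf e$. Integrating $\partial_zw_d$ vertically, we get $\|w_d^\alpha\|_{L^2}\le C\mathsf e$. With $\phi=\alpha-\alpha^*$,

$$g=w_d^\alpha+\int_{\alpha^*}^\alpha\partial_zy^*\,dz,\qquad|\phi|\le\min(H,\,2g+2|w_d^\alpha|). \tag{5.5}$$

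This gives (5.4) and $\|\phi\|_{L^2}^2\le C\mathcal N$.

Next we split the stress into plane fields. Let $\sigma^*=\mathbb C\nabla u^*$ and $\Sigma=\sigma^*+p^*(x)\,e\otimes e$ in $S$. The field $\Sigma$ is divergence-free above the graph of $\alpha^*$ and has zero traction on it. Let $\tau_j$ run through $e_1$ if $d=2$, and through $e_1,e_2,(e_1+e_2)/\sqrt2$ if $d=3$. Write the horizontal block of $\Sigma$ as $\sum s_j\,\tau_j\otimes\tau_j$. Introduce the Airy functions and stresses

$$\Psi_j(x,z)=\int_{\alpha^*(x)}^z(z-z')\,s_j(x,z')\,dz',$$

$$\Sigma_j=\partial_z^2\Psi_j\,\tau_j\otimes\tau_j-\partial_z\partial_{\tau_j}\Psi_j\,(\tau_j\otimes e+e\otimes\tau_j)+\partial_{\tau_j}^2\Psi_j\,e\otimes e .$$

Each $\Sigma_j$ is divergence-free in $S$, and $\|\Sigma_j\|_{C^1}\le Ct$. Its traction on the graph of $\alpha^*$ vanishes, since $\nabla\Psi_j=0$ there.

The remainder $R=\Sigma-\sum\Sigma_j$ has zero horizontal block. Above that graph the equations $\operatorname{div}R=0$ and the traction condition give first $R_{id}=0$ for $i\le n$, and then $R_{dd}=0$. Thus $|R|\le Ct(\alpha^*-z)^+$. We extend $R$ by zero above $S$.

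Expanding the energy, we have

$$J(\alpha,u)-J^*=\int_\Omega W(\nabla w)+\Big[\int_\Omega\sigma^*:\nabla w-t\ell(w)\Big]-\int_\omega\int_{\alpha^*}^\alpha W(\nabla u^*)\,dz\,dx .$$

Split $w$ by a cutoff in $z$ between $H$ and $H''$. The upper part contributes nothing to the bracket, by the equilibrium of $u^*$. For the lower part we integrate by parts, using that $\sigma^*-R$ is divergence-free in $S$. The bracket becomes

$$\int_\omega p^*w_d^\alpha+\sum_j\mathcal B_j+\int_\Omega R:\varepsilon(w),\qquad\mathcal B_j=\int_\omega\Sigma_j(x,\alpha)(\nabla\alpha,-1)\cdot w^\alpha .$$

By (5.5) and $\int\phi=0$, the quantity to be estimated in (5.3) is

$$\sum_j\mathcal B_j+\int_\Omega R:\varepsilon(w)-\int_\omega\int_{\alpha^*}^\alpha q\,dz\,dx,\qquad q=W(\nabla u^*)+p^*\partial_zy^*-\lambda_t .$$

By (3.8), $q=0$ on the graph of $\alpha^*$, and $|\partial_zq|\le Ct^2$. So the last two terms are bounded by $Ct\,\mathsf e\sqrt{\mathcal N}+Ct^2\mathcal N$.

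To estimate $\mathcal B_j$, slice $\Omega$ by the vertical planes parallel to $\tau_j$. They lie over circles of length $1$ or $\sqrt2$. On almost every slice $(w\cdot\tau_j,w_d)$ belongs to $H^1$, and its plane strain consists of components of $\varepsilon(w)$. Lemma 5.1 and the Cauchy–Schwarz inequality across the slices give $|\mathcal B_j|\le Ct\,\mathsf e\sqrt{L\mathcal N}$. Young's inequality yields (5.3). ■

THEOREM 5.1: *Assume (4.1) and (5.1). There are $c_0,C_0>0$ such that the following holds for all small $t$.*

(i) *If $C_0t\le L\le c_0/t$, then $(\alpha^*,u^*)$ is the only optimal pair of $(\mathrm P_t)$. It has the properties of Theorem 4.1 on all of $\omega$, and every admissible pair satisfies*

$$J(\alpha,u)-J^*\ge c_0\Big(\int_{\Omega(\alpha)}|\varepsilon(u-u^*)|^2+t\int_\omega g\Big). \tag{5.6}$$

(ii) *Suppose that $\tau\cdot\mathbb C\nabla v(x_0,0)\tau\ne0$ for some $x_0$ and some horizontal unit vector $\tau$. If $L\ge C_0/t$, then $\alpha^*$ is not a local minimizer of $E$ in the uniform norm, and every optimal shape has $\|\nabla\alpha\|_\infty>c_0/t$. If also $L\le c_0/t^2$, then every optimal pair has a positive gap on a set of positive measure.*

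*Proof:* (i) For $1\le L\le c_0/t$, the last term of (5.3) is absorbed, because $p^*\ge\lambda_0t/2$. This gives (5.6), and uniqueness follows by (5.4) and Korn's inequality. For $C_0t\le L<1$ the admissible set is smaller but still contains $\alpha^*$.

(ii) Put $X_0=(x_0,\alpha^*(x_0))$ and $s=\tau\cdot\sigma^*(X_0)\tau$. By the proof of Theorem 4.1, $s/t$ has a nonzero limit. For small $h$ cut the notch

$$\alpha_h(x)=\max\Big\{\alpha^*(x),\ \alpha^*(x_0)+2h-\frac L2|\tau\cdot(x-x_0)|-|x-x_0|\Big\}.$$

It respects the height and slope bounds and removes a volume $m_h\le Ch^d/L$. Fix $\chi\in C_c^\infty(B_{1/2}\times(1/2,1))$ with integral $1/2$ over the hyperplane $\tau^\perp$, and put

$$w=\beta h\operatorname{sign}(\tau\cdot(x-x_0))\,\chi\Big(\frac{X-X_0}h\Big)\tau,\qquad\beta\in\mathbb R .$$

The support of $w$ lies above the graph of $\alpha^*$, and its jump lies inside the notch. As $w_d=0$ and $y^*\ge0$ on the graph of $\alpha_h$, we have $u^*+w\in K(\alpha_h)$. The pointwise gradient of $w$ has integral $-\beta h^d\,\tau\otimes\tau$ over $\mathbb R^d$. Therefore

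$$J(\alpha_h,u^*+w)-J^*\le h^d\big(-\beta s+Ct|\beta|(h+L^{-1})+C\beta^2\big).$$

For $\beta=s/(2C)$ and small $h,t$, this is at most $-c_1t^2h^d$ with $c_1>0$.

Restore the volume away from $x_0$ by the variation used in (3.9). This costs $\lambda_tm_h+O(m_h^2)$. The total change of energy is at most

$$h^d\big(-c_1t^2+Ct/L\big)+O(h^{2d}).$$

If $C_0$ is large and $L\ge C_0/t$, it is negative for all small $h$. So $\alpha^*$ is not a local minimizer, and every optimal pair has $J<J^*$.

By (i), such a pair cannot have slope at most $c_0/t$. If $g=0$ and $L\le c_0/t^2$, then (5.3) gives $J\ge J^*$, so this case is excluded too. ■

The growth inequality also applies to the finite element scheme of [10]. That scheme minimizes $J$ over admissible pairs which are piecewise linear on uniformly regular triangulations of size $h$, each segment of the graph being a side of a triangle.

COROLLARY 5.1: *In Theorem 5.1 (i) let $d=2$, let the whole top be clamped, and let $\ell$ be an $L^2$ body force. For small $h$, every global discrete minimizer $(\alpha_h,u_h)$ satisfies*

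$$0\le J(\alpha_h,u_h)-J^*\le Ct^2h^2,\qquad\|\alpha_h-\alpha^*\|_{L^1}+\|\varepsilon(u_h-u^*)\|_{L^2(\Omega(\alpha_h))}\le Cth .$$

*Proof:* Here $\|u^*\|_{H^2(\hat\Omega)}\le Ct$. Interpolate $\alpha^*$, and add a constant $O(th^2)$ to restore the volume. On the resulting mesh interpolate $u^*+\Lambda th^2(\gamma-z)e$. For a large fixed $\Lambda$, the gap lies in $[0,Cth^2]$ at the nodes, hence everywhere. This pair has $\mathsf e\le Cth$ and slope at most $1$. By (5.3) its energy is at most $J^*+Ct^2h^2$. Now apply (5.6) and (5.4) to the discrete minimizer. ■

## 6. EXAMPLES

*Example 6.1:* For an isotropic material in plane strain, with Young's modulus $E_Y$ and Poisson's ratio $\nu$, formula (4.3) reads

$$p_t(x)=\text{const}-\frac{1-\nu^2}{2E_Y}\,t^2\,\sigma_{11}(x,0)^2+o(t^2),\qquad\sigma=\mathbb C\nabla v .$$

So the oscillation is exactly of order $t^2$ whenever $|\sigma_{11}|$ is not constant on $\omega'$.

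*Example 6.2:* Let the body be periodic and clamped on the whole top. Put $f=v_d^0(\cdot,0)$, with mean $\bar f$, and suppose $f<0$. A uniform pressure raises the bottom by a constant. Hence, for every $m$ in the nonempty interval

$$\max f-\bar f<m<-\bar f,$$

the solution of $(\mathrm P_0)$ has $\alpha_0=m+\bar f-f>0$, and (4.1), (5.1) hold. For an isotropic material the mean of $\sigma_{11}$ over the bottom is $-\lambda_0\nu/(1-\nu)$. Thus both parts of Theorem 5.1 apply as soon as $\nu\ne0$.

The results above give no regularity outside $\omega_0$, where a height bound may be active, or at the lateral edges of the body. The admissible size of $t$ comes from a compactness argument and is not explicit. These questions, and the case with friction, are left open.
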